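# INERTIAL EXTRAGRADIENT ALGORITHMS WITH RARELY EVALUATED OPERATORS FOR GENERALIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

This paper determines how rarely the operators of an inertial viscosity subgradient extragradient algorithm may be evaluated. We consider a consistent system of generalized equilibria with a pseudomonotone variational inequality and finitely many split fixed point constraints, under the operator hypotheses of Ceng, Yao and Yin. For the viscosity weights $(n+1)^{-s}$, $0<s\le1$, strong convergence holds if the waiting time of every operator at iteration $n$ is $O(n^{s/2})$, whatever the order of evaluation. For four demimetric constraints in an infinite-dimensional space, no bound of larger order suffices. If the sets of evaluated operators are nested, or the space is finite-dimensional, we obtain a necessary and sufficient condition for convergence on all problems, valid for all admissible weights. No boundedness of the iterates is assumed.

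**Keywords:** inertial extragradient algorithm, generalized equilibria, split problem, viscosity method, unbounded control.

**MSC2020:** 47H09, 47J25, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. For $A:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$
We write $\mathrm{VI}(C,A)$ for the set of its solutions. Standard tools for (1) are the extragradient method [19] and its subgradient variant [11].

The following conditions on a bifunction $\Psi:C\times C\to\mathbf R$ will be used. (H1): $\Psi(x,x)=0$; (H2): $\Psi(x,y)+\Psi(y,x)\le0$; (H3): $\limsup_{t\downarrow0}\Psi((1-t)x+ty,z)\le\Psi(x,z)$; (H4): $\Psi(x,\cdot)$ is convex and lower semicontinuous. Given two such bifunctions, mappings $\varphi_1,\varphi_2:\mathcal H\to\mathcal H$ and constants $\mu_1,\mu_2>0$, the system of generalized equilibrium problems (SGEP) of [9] seeks $(x^*,y^*)\in C\times C$ with
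$$\begin{cases}\Psi_1(x^*,x)+\langle\varphi_1y^*,x-x^*\rangle+\frac1{\mu_1}\langle x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \Psi_2(y^*,y)+\langle\varphi_2x^*,y-y^*\rangle+\frac1{\mu_2}\langle y^*-x^*,y-y^*\rangle\ge0,&\forall y\in C.\end{cases}\tag{2}$$
Let $T_r^\Psi x$ be the point $y\in C$ such that $\Psi(y,z)+\frac1r\langle z-y,y-x\rangle\ge0$ for all $z\in C$. The first components of the solutions of (2) are the fixed points of
$$G=T_{\mu_1}^{\Psi_1}(I-\mu_1\varphi_1)T_{\mu_2}^{\Psi_2}(I-\mu_2\varphi_2).$$

Next, take bounded linear operators $\mathcal W_i$ from $\mathcal H$ into real Hilbert spaces $\mathcal H_i$, mappings $S_i:\mathcal H_i\to\mathcal H_i$ ($1\le i\le N$), and a mapping $\overline S:\mathcal H\to\mathcal H$. Put
$$F_0=\mathrm{VI}(C,A),\quad F_i=\mathcal W_i^{-1}(\mathrm{Fix}(S_i)),\quad F_{N+1}=\mathrm{Fix}(G),\quad F_{N+2}=\mathrm{Fix}(\overline S).\tag{3}$$
For a contraction $f$, our problem is to
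$$\text{find }z^*\in\varXi:=\bigcap_{i=0}^{N+2}F_i\ \text{ with }\ z^*=P_\varXi f(z^*).\tag{4}$$

For $N=1$, Ceng, Yao and Yin [10, Theorem 3.1] solved (4) by an inertial subgradient extragradient algorithm with viscosity weights $\alpha_n$. They proved strong convergence provided that the iterates satisfy $\sup_n\|x_n-x_{n-1}\|<\infty$. Their algorithm evaluates every operator at every iteration. The costs can be very unequal, since one evaluation of $G$ requires the solution of two equilibrium subproblems. It is therefore natural to ask how long an operator may be left out.

Anchored iterations that use only some operators at each step are known to converge strongly for cyclic orders [2] and for orders in which every operator recurs within a fixed number of steps [7, 8]. The block-iterative methods of [12] also assume a fixed bound. Tseng [20] allowed the cycles to lengthen, but he considered unanchored products and, in infinite dimensions, weak convergence. Products of projections in an arbitrary order converge weakly for finitely many subspaces [1] and for three intersecting convex sets [15]. We know of no earlier result that determines how fast the waiting times of a viscosity method may grow.

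In this paper, any operator in the algorithm of [10] may be skipped at any iteration. Under conditions (C1)–(C4) and (i)–(iii) of Section 3, we prove the following.

1. For $\alpha_n=(n+1)^{-s}$, $0<s\le1$, waiting times $O(n^{s/2})$ give strong convergence in any order of evaluation (Theorem 3.1, Corollary 3.1). With $N=4$ in an infinite-dimensional space, every bound $\Delta_n$ with $\Delta_n/n^{s/2}\to\infty$ admits a run that does not even converge weakly (Theorem 3.3).
2. Suppose that the sets of evaluated operators are nested, or that $\dim\mathcal H<\infty$. Then the algorithm converges for all problems if and only if each operator is used infinitely often and the sum of the $\alpha_n$ between its consecutive uses tends to zero (Theorems 3.1 and 3.2). For $\alpha_n=1/(n+1)$, it is thus enough to evaluate $G$ about $(\log n)^2$ times in the first $n$ iterations, if the other operators are always used.
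3. The theorem of [10] is the case in which nothing is skipped. It holds without the assumption on $\|x_n-x_{n-1}\|$. For a different method that needs no on-line control of the inertia, see [21].

Several ingredients are borrowed. Lemma 3.1 collects standard estimates, which also appear in [10, 11]. The first-exit argument in Lemma 3.3 follows the theory of unrestricted products [1, 5, 15]. The averaging in Theorem 3.1 is the Krylov–Bogolyubov construction of invariant measures. The idea of turning a vector through infinitely many directions at a summable cost, used in Lemma 3.5, comes from [17, 18].

## 2. Preliminaries

We denote the metric projection onto a closed convex set $K$ by $P_K$ and weak convergence by $\rightharpoonup$. For a cone $K$, put $K^*=\{d:\langle d,y\rangle\ge0,\ \forall y\in K\}$. A self-mapping $T$ of a Hilbert space is called

(1) a $\delta$-contraction if it is $\delta$-Lipschitz with $\delta\in[0,1)$, and nonexpansive if it is $1$-Lipschitz;

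(2) averaged if $T=(1-t)I+tR$ with $t\in(0,1)$ and $R$ nonexpansive;

(3) $\alpha$-inverse-strongly monotone, $\alpha>0$, if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y$;

(4) pseudomonotone if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;

(5) $\eta$-strictly pseudocontractive, $\eta\in[0,1)$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\eta\|(I-T)x-(I-T)y\|^2$ for all $x,y$;

(6) $\tau$-demimetric, $\tau<1$, if $\mathrm{Fix}(T)\ne\emptyset$ and $\langle x-Tx,x-y\rangle\ge\frac{1-\tau}2\|x-Tx\|^2$ for all $x$ and all $y\in\mathrm{Fix}(T)$.

In case (6), $\mathrm{Fix}(T)$ is exactly the set of those $y$ that satisfy the inequality for every $x$, so it is closed and convex. We say that $I-T$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 2.1** ([14]). *For a continuous pseudomonotone mapping $A$, a point $z\in C$ lies in $\mathrm{VI}(C,A)$ exactly when $\langle Ay,y-z\rangle\ge0$ for all $y\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

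**Lemma 2.2** ([3, Chapter 4], [6], [13]).

(i) *Under* (H1)–(H4), *$T_r^\Psi$ is everywhere defined, single-valued and averaged.*

(ii) *If $\varphi$ is $\alpha$-inverse-strongly monotone and $0<r<2\alpha$, then $I-r\varphi$ is averaged. Compositions of averaged mappings are averaged.*

(iii) *If $T$ is averaged, there is $\rho>0$ with $\|Tx-q\|^2\le\|x-q\|^2-\rho\|Tx-x\|^2$ for all $x$ and all $q\in\mathrm{Fix}(T)$.*

(iv) *If $T$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex, and $I-T$ is demiclosed at zero.*

(v) *If $T$ is $\eta$-strictly pseudocontractive, then $(1-t)I+tT$ is nonexpansive for $0\le t\le1-\eta$.*

**Lemma 2.3** ([4]). *Every sequence of Borel probability measures on a compact metric space has a subsequence $\{\mathbb P_\nu\}$ and a limit probability measure $\mathbb P$ such that $\int\chi\,d\mathbb P_\nu\to\int\chi\,d\mathbb P$ for all continuous $\chi$. Moreover, $\liminf_\nu\mathbb P_\nu(U)\ge\mathbb P(U)$ for all open sets $U$.*

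We also use the Gaussians $\psi(t)\in L^2(\mathbf R)$ given by $\psi(t)(x)=(4/\pi)^{1/4}e^{-2(x-t)^2}$. They satisfy
$$\langle\psi(t),\psi(t')\rangle=e^{-(t-t')^2},\qquad\|\psi(t)-\psi(t')\|\le\sqrt2\,|t-t'|,\qquad\psi(t)\rightharpoonup0\ \ (t\to\infty).\tag{5}$$

## 3. Main results

We impose the following hypotheses, which for $N=1$ are those of [10].

(C1): $\Psi_1,\Psi_2$ satisfy (H1)–(H4). The mappings $\varphi_1,\varphi_2$ are $\alpha$- and $\beta$-inverse-strongly monotone, $\mu_1\in(0,2\alpha)$ and $\mu_2\in(0,2\beta)$.

(C2): $f$ is a $\delta$-contraction and $\overline S$ is $\eta$-strictly pseudocontractive. Each $\mathcal W_i$ is nonzero, bounded and linear. Each $S_i$ is $\tau$-demimetric, and $I-S_i$ is demiclosed at zero.

(C3): $A$ is pseudomonotone and $L$-Lipschitz on $\mathcal H$, and $\|Ax\|\le\liminf_n\|Ax_n\|$ whenever $C\ni x_n\rightharpoonup x$.

(C4): $\varXi\ne\emptyset$.

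The sequences $\{\varepsilon_n\}\subset[0,1]$ and $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\delta_n\}\subset(0,1)$ obey

(i) $\varepsilon_n^2/\alpha_n\to0$, $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)\eta\le\gamma_n$;

(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$ and $\liminf_n\delta_n>0$.

The first part of (i) is weaker than the condition $\sup_n\varepsilon_n/\alpha_n<\infty$ of [10]. Condition (ii) goes back to Halpern [16].

By Section 2, $\varXi$ is closed and convex. Hence $P_\varXi f$ is a contraction, and (4) has a unique solution $z^*$. With $b:=f(z^*)-z^*$, we have $\langle b,p-z^*\rangle\le0$ for all $p\in\varXi$.

**Algorithm 3.1.** *Fix $\lambda>0$, $\ell,\mu\in(0,1)$, $0<\epsilon\le\bar\sigma$ and $x_0,x_1\in\mathcal H$. At iteration $n$, choose a possibly empty set $\Lambda_n\subset\{0,\dots,N+2\}$ of active indices.*

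*Step 1. Put $w_n=x_n+\varepsilon_n(x_n-x_{n-1})$. If $0\notin\Lambda_n$, put $v_n^0=w_n$. Otherwise take the largest $\xi_n\in\{\lambda,\lambda\ell,\lambda\ell^2,\dots\}$ for which $y_n=P_C(w_n-\xi_nAw_n)$ satisfies*
$$\xi_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|,\tag{6}$$
*and put $v_n^0=P_{C_n}(w_n-\xi_nAy_n)$, where $C_n=\{y:\langle w_n-\xi_nAw_n-y_n,y-y_n\rangle\le0\}$.*

*Step 2. For $i=1,\dots,N$, proceed as follows. If $i\in\Lambda_n$ and $e:=(I-S_i)\mathcal W_iv_n^{i-1}\ne0$, put $v_n^i=v_n^{i-1}-\sigma\mathcal W_i^*e$ with any $\sigma$ such that*
$$\epsilon\le\sigma\le\min\Big\{\bar\sigma,\ \frac{(1-\tau)\|e\|^2}{\|\mathcal W_i^*e\|^2}-\epsilon\Big\}.\tag{7}$$
*Otherwise put $v_n^i=v_n^{i-1}$.*

*Step 3. Put $z_n=\alpha_nf(x_n)+(1-\alpha_n)v_n^N$. Put $u_n=Gz_n$ if $N+1\in\Lambda_n$, and $u_n=z_n$ otherwise.*

*Step 4. If $N+2\in\Lambda_n$, put $x_{n+1}=\beta_nx_n+\gamma_nu_n+\delta_n\overline Su_n$. Otherwise put $x_{n+1}=\beta_nx_n+(1-\beta_n)u_n$.*

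**Remark 3.1.** Every trial step not exceeding $\mu/L$ passes (6), so $\xi_n\ge\min\{\lambda,\mu\ell/L\}$. The denominator in (7) is nonzero by (9) below. The choice $\sigma=\epsilon$ is always allowed if $2\epsilon\|\mathcal W_i\|^2\le1-\tau$. When $N=1$ and all indices are always active, we recover the algorithm of [10].

We call $\{\Lambda_n\}$ the *schedule*. It is *nested* if any two of its sets are comparable by inclusion. The *weight* of an integer interval $[m,m')$ is $\sum_{n=m}^{m'-1}\alpha_n$. A *division into rounds* is a sequence $1=n_1<n_2<\cdots$ such that every index is active at least once in each $[n_k,n_{k+1})$. The length and the weight of the $k$th round are
$$g_k=n_{k+1}-n_k,\qquad a_k=\sum_{n=n_k}^{n_{k+1}-1}\alpha_n.$$
The rounds enter only the analysis. We write $F(\Lambda)=\bigcap_{i\in\Lambda}F_i$, with $F(\emptyset)=\mathcal H$.

**Lemma 3.1.** *For an active index $i\le N+1$, let $x\mapsto x^+$ be the corresponding operation $w_n\mapsto v_n^0$, $v_n^{i-1}\mapsto v_n^i$ or $z_n\mapsto u_n$. There is $\rho>0$, independent of $n$ and $i$, such that*
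$$\|x^+-q\|^2\le\|x-q\|^2-\rho\|x^+-x\|^2,\quad\forall q\in F_i.\tag{8}$$
*If $x\rightharpoonup z$ and $x^+-x\to0$ along a sequence of such operations with $i$ fixed, then $z\in F_i$.*

*Proof.* For $i=N+1$, both claims follow from Lemma 2.2, since $G$ is averaged.

Let $1\le i\le N$. For $q\in F_i$, the demimetric inequality gives
$$\langle\mathcal W_i^*e,x-q\rangle\ge\tfrac{1-\tau}2\|e\|^2.\tag{9}$$
If $e\ne0$, then (7) and (9) yield $\|x^+-q\|^2\le\|x-q\|^2-\sigma\epsilon\|\mathcal W_i^*e\|^2$. This implies (8) with $\rho=\epsilon/\bar\sigma$. If $x\rightharpoonup z$ and $x^+-x\to0$, then $\mathcal W_i^*e\to0$, so $e\to0$ by (9). Demiclosedness gives $\mathcal W_iz\in\mathrm{Fix}(S_i)$.

Let $i=0$ and write $v_n=v_n^0$. For $q\in F_0\subset C_n$, pseudomonotonicity gives $\langle Ay_n,y_n-q\rangle\ge0$. Using also $v_n\in C_n$ and (6), we get
$$\begin{aligned}\|v_n-q\|^2&\le\|w_n-q\|^2-\|w_n-v_n\|^2+2\xi_n\langle Ay_n,y_n-v_n\rangle\\&\le\|w_n-q\|^2-\|w_n-y_n\|^2-\|y_n-v_n\|^2+2\xi_n\langle Aw_n-Ay_n,v_n-y_n\rangle\\&\le\|w_n-q\|^2-(1-\mu)\big(\|w_n-y_n\|^2+\|y_n-v_n\|^2\big).\end{aligned}$$
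Thus (8) holds with $\rho=(1-\mu)/2$. Since $y_n=P_{C_n}(w_n-\xi_nAw_n)$, we also have $\|v_n-y_n\|\le\mu\|w_n-y_n\|$. Hence $(1-\mu)\|w_n-y_n\|\le\|w_n-v_n\|$.

Suppose that $w_n\rightharpoonup z$ and $v_n-w_n\to0$ along a subsequence. Along it, $y_n-w_n\to0$ and $y_n\rightharpoonup z\in C$. If $Az=0$, then $z\in F_0$. Otherwise $\liminf\|Ay_n\|>0$ by (C3). Fix $y\in C$. From $\xi_n\langle Aw_n,y-y_n\rangle\ge\langle w_n-y_n,y-y_n\rangle$ and the Lipschitz property,
$$t_n:=\max\{0,-\langle Ay_n,y-y_n\rangle\}\to0.$$
The points $y_n'=y+t_nAy_n/\|Ay_n\|^2$ tend to $y$ and satisfy $\langle Ay_n,y_n'-y_n\rangle\ge0$. Therefore $\langle Ay_n',y_n'-y_n\rangle\ge0$, and in the limit $\langle Ay,y-z\rangle\ge0$. Lemma 2.1 gives $z\in F_0$. □

Choose $\kappa>0$ with $\kappa\le\beta_n\le1-\kappa$ for all $n$, and set $v_n^{-1}=w_n$. Define
$$V(x)=\|x-z^*\|^2,\qquad D_n=\|x_n-x_{n-1}\|,\qquad\Phi_n=V(x_n)+\tfrac\kappa2D_n^2,$$
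$$h_n^2=\sum_{i=0}^N\|v_n^i-v_n^{i-1}\|^2+\|u_n-z_n\|^2,\qquad r_n^2=D_n^2+D_{n+1}^2+h_n^2.$$

**Lemma 3.2.** *The sequence $\{x_n\}$ is bounded, and there are $c,M>0$ such that, for all large $n$,*
$$\Phi_{n+1}\le(1-c\alpha_n)\Phi_n-cr_n^2+2(1-\beta_n)\alpha_n\langle b,z_n-z^*\rangle,\tag{10}$$
$$\Phi_{n+1}\le\Phi_n-cr_n^2+M\alpha_n,\qquad\|z_n-x_n\|\le M(\alpha_n+r_n),\tag{11}$$
$$\|x_{n+1}-q\|\le\|x_n-q\|+\varepsilon_nD_n+\alpha_n\|f(x_n)-q\|,\quad\forall q\in F(\Lambda_n).\tag{12}$$
*Moreover, if $i\in\Lambda_n$, $r_n\to0$ and $x_n\rightharpoonup z$ along a subsequence, then $z\in F_i$.*

*Proof.* Write $x_{n+1}=\beta_nx_n+(1-\beta_n)\bar u_n$. Condition (i) gives $\delta_n/(1-\beta_n)\le1-\eta$. By Lemma 2.2(v), $\|\bar u_n-q\|\le\|u_n-q\|$ for $q\in F(\Lambda_n)$. Together with (8), this proves (12).

Next, we have
$$V(z_n)\le\alpha_n\delta^2V(x_n)+(1-\alpha_n)V(v_n^N)+2\alpha_n\langle b,z_n-z^*\rangle,$$
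$$V(w_n)\le\Big(1+\frac{8\varepsilon_n^2}\kappa\Big)V(x_n)+\Big(\frac\kappa8+\varepsilon_n^2\Big)D_n^2.$$
For large $n$, we have $\alpha_n\le\frac12$, $\varepsilon_n^2\le\frac\kappa8$ and $\frac{8\varepsilon_n^2}\kappa\le\frac{1-\delta^2}2\alpha_n$. By (8),
$$V(\bar u_n)\le\Big(1-\frac{1-\delta^2}2\alpha_n\Big)V(x_n)+\frac\kappa4D_n^2-\frac\rho2h_n^2+2\alpha_n\langle b,z_n-z^*\rangle.$$
Substitute this into $V(x_{n+1})=\beta_nV(x_n)+(1-\beta_n)V(\bar u_n)-\frac{\beta_n}{1-\beta_n}D_{n+1}^2$. The result is
$$\Phi_{n+1}\le\Phi_n-\frac{\kappa(1-\delta^2)}2\alpha_nV(x_n)-\frac\kappa4D_n^2-\frac\kappa2D_{n+1}^2-\frac{\kappa\rho}2h_n^2+2(1-\beta_n)\alpha_n\langle b,z_n-z^*\rangle.$$
This gives (10) for a sufficiently small $c\in(0,1)$.

Since $\|z_n-z^*\|\le\|x_n-z^*\|+D_n+\|b\|$, there is a constant $M_0$ with $2\|b\|\|z_n-z^*\|\le\frac c2\Phi_n+M_0$. Hence, for large $n$,
$$\Phi_{n+1}\le(1-\tfrac c2\alpha_n)\Phi_n+M_0\alpha_n\le\max\{\Phi_n,2M_0/c\}.$$
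So $\{x_n\}$ is bounded and the first part of (11) holds. After enlarging $M$, all of $w_n$, $v_n^i$, $z_n$, $u_n$ lie within $M(\alpha_n+r_n)$ of $x_n$.

The last assertion now follows from Lemma 3.1 when $i\le N+1$. When $i=N+2$, we have
$$\delta_n(\overline Su_n-u_n)=x_{n+1}-x_n-(1-\beta_n)(u_n-x_n)\to0$$
along the subsequence, and (iii) and Lemma 2.2(iv),(v) apply. □

Call a sequence of intervals $[m_\nu,m_\nu')$, with $m_\nu\le m'_\nu$ and $m_\nu\to\infty$, *flat* if
$$\sum_{m_\nu\le n<m_\nu'}(\alpha_n+r_n^2)\to0\quad\text{and}\quad\max_{m_\nu\le n\le m_\nu'}|V(x_n)-V(x_{m_\nu})|\to0.$$
Flatness passes to subintervals and subsequences. The iterates may travel far on flat intervals, and even their weak limits may move. The next two lemmas control this motion.

**Lemma 3.3.** *Let $[m_\nu,m_\nu')$ be flat and $x_{m_\nu}\rightharpoonup p$. Let $\hat m_\nu$ be the first $n\in[m_\nu,m_\nu')$ with $p\notin F(\Lambda_n)$, and let $\hat m_\nu=m_\nu'$ if there is none.*

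(1) *If $m_\nu\le j_\nu\le\hat m_\nu$ and $x_{j_\nu}\rightharpoonup q$, then*
$$V(q)\ge V(p)+\|q-p\|^2.\tag{13}$$

(2) *If $\hat m_\nu<m_\nu'$ for all $\nu$ and $x_{\hat m_\nu}\rightharpoonup q$, then $q\in F(\Lambda)$ and $p\notin F(\Lambda)$ for some set $\Lambda$ of the schedule. In particular, $q\ne p$.*

*Proof.* Sum (12), applied to the point $p$, over $[m_\nu,j_\nu)$. Since $\varepsilon_nD_n\le\varepsilon_n^2+r_n^2$, flatness and (i) give $\|x_{j_\nu}-p\|\le\|x_{m_\nu}-p\|+o(1)$. Square this inequality and use
$$\|x-p\|^2=V(x)-2\langle x-z^*,p-z^*\rangle+V(p).$$
As $V(x_{j_\nu})-V(x_{m_\nu})\to0$, we obtain $\langle q-p,p-z^*\rangle\ge0$, which is (13).

For (2), some set $\Lambda$ equals $\Lambda_{\hat m_\nu}$ for infinitely many $\nu$, and $r_{\hat m_\nu}\to0$. Apply the last assertion of Lemma 3.2. □

**Lemma 3.4.** *Let $[m_\nu,m_\nu')$ be flat, $x_{m_\nu}\rightharpoonup p$ and $x_{m_\nu'}\rightharpoonup p'$. Assume that $\dim\mathcal H<\infty$, or that the schedule is nested, or that the path lengths $\sum_{m_\nu\le n<m_\nu'}D_{n+1}$ are bounded. Then $V(p)\le V(p')$.*

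*If equality holds and each interval contains a round, then $p\in\varXi$, and $x_{j_\nu}\rightharpoonup p$ for every choice of $j_\nu\in[m_\nu,m_\nu']$.*

*Proof.* If $\dim\mathcal H<\infty$, flatness gives $V(p)=V(p')$.

Suppose that the schedule is nested. Then the finitely many sets $F(\Lambda_n)$ form a chain. If $\hat m_\nu=m_\nu'$ infinitely often, (13) gives the inequality. Otherwise, along a subsequence, $x_{\hat m_\nu}\rightharpoonup q$. By Lemma 3.3, $V(q)\ge V(p)$, and $q$ belongs to more sets of the chain than $p$ does. Repeat the argument on $[\hat m_\nu,m_\nu')$. It must stop after finitely many repetitions, so $V(p)\le V(p')$.

Suppose that the path lengths are bounded. Put $l_\nu(j)=\sum_{m_\nu\le n<j}D_{n+1}$, and pass to a subsequence with $l_\nu(m_\nu')\to l$. The largest step in the $\nu$th interval tends to zero. Hence, for each $t\in[0,l]$, there are $j_\nu(t)\in[m_\nu,m'_\nu]$ with $l_\nu(j_\nu(t))\to t$. By a diagonal argument, we may assume that $x_{j_\nu(t)}$ converges weakly for all $t$ in a countable dense set. Since $\|x_j-x_{j'}\|\le|l_\nu(j)-l_\nu(j')|$, there is a $1$-Lipschitz curve $\Gamma:[0,l]\to\mathcal H$ such that
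$$l_\nu(j_\nu)\to t\quad\Longrightarrow\quad x_{j_\nu}\rightharpoonup\Gamma(t),$$
also along subsequences. In particular, $\Gamma(0)=p$ and $\Gamma(l)=p'$.

Let $t$ be the largest number with $V(\Gamma(t))\ge V(p)$. Apply Lemma 3.3 to $[j_\nu(t),m_\nu')$, and pass to a subsequence with $l_\nu(\hat m_\nu)\to t'\ge t$. By (13) and maximality, $t'=t$. Lemma 3.3(2) then forces $\hat m_\nu=m_\nu'$ for all large $\nu$. Thus $t=l$ and $V(p)\le V(p')$.

Finally, suppose that $V(p)=V(p')$, and let $\hat m_\nu$ refer to the original intervals. Take $j_\nu\in[m_\nu,\hat m_\nu]$ and a weak cluster point $q$ of $\{x_{j_\nu}\}$. By (13) and the first part applied to $[j_\nu,m_\nu')$,
$$V(p)+\|q-p\|^2\le V(q)\le V(p')=V(p).$$
Hence $x_{j_\nu}\rightharpoonup p$. With $j_\nu=\hat m_\nu$, Lemma 3.3(2) shows that $\hat m_\nu=m_\nu'$ for all large $\nu$. So the convergence holds for every choice of $j_\nu\in[m_\nu,m'_\nu]$. Also $p\in F(\Lambda_n)$ throughout a round, and therefore $p\in\varXi$. □

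**Theorem 3.1.** *Assume* (C1)–(C4) *and* (i)–(iii). *Suppose that there is a division into rounds for which one of the following holds:*

(a) *$g_ka_k\to0$;*

(b) *$\sup_kg_ka_k<\infty$ and $a_{k+1}/a_k\to1$;*

(c) *$a_k\to0$ and the schedule is nested;*

(d) *$a_k\to0$ and $\dim\mathcal H<\infty$.*

*Then the iterates of Algorithm 3.1 converge in norm to the solution $z^*$ of* (4).

*Proof.* In every case $a_k\to0$, because $a_k^2\le g_ka_k\sup_{n\ge n_k}\alpha_n$. Suppose that $\Phi_n\not\to0$.

*Step 1: stretches without decay.* We claim that there are $\epsilon_0>0$ and intervals $[s_\nu,s_\nu')$, made of whole rounds and with $s_\nu\to\infty$, that have three properties. Their weights $\Theta_\nu$ are at least $\epsilon_0$. We have $\Phi_n\ge\epsilon_0$ at the start of each of their rounds. Finally,
$$\liminf_{\nu\to\infty}\frac{\Phi_{s_\nu'}-\Phi_{s_\nu}}{\Theta_\nu}\ge0.\tag{14}$$

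Indeed, (11) gives $\Phi_n\le\Phi_{n_k}+Ma_k$ for $n_k\le n\le n_{k+1}$ and large $k$. Hence $\limsup_k\Phi_{n_k}>0$. If $\{\Phi_{n_k}\}$ converges, any late unions of consecutive rounds of weight at least $1$ will do. Otherwise choose $\liminf_k\Phi_{n_k}<\theta<\theta'<\limsup_k\Phi_{n_k}$. There are arbitrarily large $k<k'$ such that $\Phi_{n_k}<\theta$, $\Phi_{n_{k'}}>\theta'$ and $\Phi_{n_j}\ge\theta$ for $k<j\le k'$. The interval $[n_k,n_{k'})$ has weight at least $(\theta'-\theta)/M$, and $\Phi_{n_k}\ge\theta-Ma_k\ge\theta/2$. This proves the claim.

*Step 2: blocks.* We cut each stretch $[s_\nu,s_\nu')$ into consecutive blocks, with weights $\omega_1,\dots,\omega_J$. In cases (a), (b) and (d), the blocks are the rounds. In case (c), let $\bar a$ be the largest weight of a round in the stretch. Group consecutive rounds into blocks with weights in $[\sqrt{\bar a},\sqrt{\bar a}+\bar a]$, allowing the last block to be lighter. Then $J\le1+\Theta_\nu/\sqrt{\bar a}$.

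In all cases $\max_j\omega_j\to0$. In cases (b) and (c), moreover,
$$\omega_1+\omega_J+\sum_{j<J}|\omega_{j+1}-\omega_j|=o(\Theta_\nu).\tag{15}$$

*Step 3: a limit measure.* Let $B$ be a closed ball, in the closed linear span of the iterates, that contains all of them. In the weak topology $B$ is compact and metrizable, and so is $Y=B\times B\times[-\infty,M]$. To a block $[m,m')$ of weight $\omega$, attach the point
$$\Big(x_m,\ x_{m'},\ \frac{\Phi_{m'}-\Phi_m}\omega\Big)\in Y$$
with mass $\omega/\Theta_\nu$. This defines a probability measure $\mathbb P_\nu$ for each stretch. Pass to a subsequence with limit $\mathbb P$ as in Lemma 2.3, and write $(p,p',\zeta)$ for a point of $Y$.

By (14), $\liminf_\nu\int\zeta\,d\mathbb P_\nu\ge0$. The functions $\max\{\zeta,-K\}$ are continuous, so their $\mathbb P$-integrals are nonnegative. Letting $K\to\infty$ gives
$$\int\zeta\,d\mathbb P\ge0.\tag{16}$$
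In particular, $\zeta>-\infty$ almost everywhere.

*Step 4: $V(p)=V(p')$ almost everywhere.* Let $(p,p',\zeta)$ be in the support of $\mathbb P$, with $\zeta>-\infty$. By Lemma 2.3, it is the limit of the points attached to a sequence of blocks $[m,m')$ with $m\to\infty$. For some $K$, these blocks satisfy $\Phi_{m'}-\Phi_m\ge-K\omega$. From (11),
$$c\sum_{m\le n<m'}r_n^2\le(K+M)\omega,\qquad|\Phi_n-\Phi_m|\le(K+M)\omega\quad(m\le n\le m').$$
As $r_n$ dominates $D_n$ and $D_{n+1}$, this sequence of blocks is flat. In cases (a) and (b), the Cauchy–Schwarz inequality bounds their path lengths by $((K+M)g_ka_k/c)^{1/2}$. So Lemma 3.4 applies in all four cases, and $V(p)\le V(p')$.

In case (a) the path lengths tend to zero, so $p=p'$. In case (d), flatness gives $V(p)=V(p')$. In cases (b) and (c), summation by parts and (15) show that
$$\int(\chi(p')-\chi(p))\,d\mathbb P_\nu\to0$$
for every continuous function $\chi$ on $B$. Thus the first two marginals of $\mathbb P$ coincide. The function $V$ is bounded and weakly lower semicontinuous on $B$, hence Borel. Therefore $\int V(p)\,d\mathbb P=\int V(p')\,d\mathbb P$, and again $V(p)=V(p')$ almost everywhere.

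*Step 5: contradiction.* Take a point of the support with $\zeta>-\infty$ and $V(p)=V(p')$, and blocks as in Step 4. By Lemma 3.4, $p\in\varXi$, and $\langle b,x_n-p\rangle\to0$ uniformly over these blocks. Since $\langle b,p-z^*\rangle\le0$, (11) gives $\langle b,z_n-z^*\rangle\le o(1)$ uniformly over the blocks. Also $\Phi_n\ge\epsilon_0-o(1)$ there.

Sum (10) over a block and divide by its weight. In the limit, $\zeta\le-c\epsilon_0$. This holds almost everywhere and contradicts (16). Hence $\Phi_n\to0$, and $x_n\to z^*$. □

The condition $a_k\to0$ is necessary for every schedule.

**Theorem 3.2.** *Fix sequences satisfying* (i)–(iii) *and a schedule that has no division into rounds with $a_k\to0$. Then there are data satisfying* (C1)–(C4), *with $\mathcal H=\mathbf R$, for which no run of Algorithm 3.1 converges to $z^*$.*

*Proof.* There are an index $i$ and $\epsilon_0>0$ such that $i$ is inactive on arbitrarily late intervals of weight at least $\epsilon_0$. This is clear if some index is active only finitely often. Otherwise, end each round as soon as all indices have been used. Then $a_k\not\to0$, and each round misses some index once its last iteration is removed. Since $\alpha_n\to0$, the claim follows.

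Start from the data $C=\mathcal H_j=\mathbf R$, $A=0$, $\Psi_j=0$, $\varphi_j=0$ and $\mathcal W_j=S_j=\overline S=I$. Make $F_i=\{0\}$ by one change: $A=I$, $S_i=0$, $\varphi_1=I/\mu_1$ or $\overline S=0$, according to $i$. Let $f\equiv1$. Then $z^*=0$.

Put $t_n=x_n-x_{n-1}$ and $t_n^-=\max\{0,-t_n\}$. While $i$ is inactive,
$$t_{n+1}=(1-\beta_n)\big[\alpha_n(1-x_n)+(1-\alpha_n)\varepsilon_nt_n\big].$$
Suppose that $x_n\to0$. On each sufficiently late interval $[m,m')$ as above, $t_{n+1}\ge\frac\kappa2\alpha_n-\frac12t_n^-$, and so $t_{n+1}^-\le\frac12t_n^-$. Summation gives $x_{m'}-x_m\ge\frac\kappa2\epsilon_0-t_m^-$. This is impossible as $m\to\infty$. □

We say that a schedule has *waiting times at most $\Delta_n$* if, for all large $n$, every index is active at least once in $[n,n+\Delta_n)$.

**Corollary 3.1.** *Assume* (C1)–(C4) *and* (i)–(iii), *with $\alpha_n=(n+1)^{-s}$ and $0<s\le1$. Let the waiting times be at most $\Delta_n$. If $\Delta_n=O(n^{s/2})$, then $x_n\to z^*$. If the schedule is nested or $\dim\mathcal H<\infty$, then $\Delta_n=o(n^s)$ suffices.*

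*Proof.* Take a sufficiently long first round. If $\Delta_n\le Kn^{s/2}$, continue with $g_k=\lceil Kn_k^{s/2}\rceil$. Then $n_{k+1}/n_k\to1$ and $a_k\sim Kn_k^{-s/2}$, so (b) holds. For the second claim, continue with $g_k=\Delta_{n_k}$. Then $a_k\le\Delta_{n_k}\alpha_{n_k}\to0$, so (c) or (d) holds. □

**Remark 3.2.** If all indices are always active, single iterations are rounds, and Theorem 3.1 gives [10, Theorem 3.1] without its assumption on the iterates. Now let $\alpha_n=1/(n+1)$ and skip only $G$, so that the schedule is nested. Evaluating $G$ at the iterations $\lfloor e^{\sqrt k}\rfloor$ gives $a_k\to0$, with about $(\log n)^2$ evaluations up to iteration $n$. On the other hand, $a_k\to0$ forces the number of rounds up to iteration $n$ to grow faster than $\log n$. By Theorem 3.2, $O(\log n)$ evaluations cannot suffice for all problems.

It remains to show that the order $n^{s/2}$ is exact for general schedules. For this we need a path of infinite length along which the monotonicity in Lemma 3.4 breaks down.

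**Lemma 3.5.** *There are a separable Hilbert space $E$, closed convex cones $K_1,K_2,K_3\subset E$, and a bounded sequence $\{p_k\}\subset E$ with a weakly null subsequence, such that $\|p_1\|=1$, $p_1\in K_1^*$, $\langle p_1,p_k\rangle\ge0$ for all $k$, and*
$$p_k,\,p_{k+1}\in K_i,\qquad p_{k+1}-p_k\in K_i^*\qquad\text{whenever }k\equiv i\pmod 3.\tag{17}$$

*Proof.* Let $E=L^2(\mathbf R)\oplus\ell^2(\mathbf N\times\mathbf N)$, where $\mathbf N=\{1,2,\dots\}$. In the first summand put
$$t_l=\sum_{j<l}j^{-1},\qquad c_l=\exp\Big(2\sum_{j<l}j^{-2}\Big)\psi(t_l),\qquad\Sigma_l=[c_l,c_{l+1}].$$
By (5), the $c_l$ are bounded and weakly null, and all their inner products are positive. For $m\ge l$,
$$\frac{\langle c_{l+1},c_m\rangle}{\langle c_l,c_m\rangle}=\exp\Big(\frac1{l^2}+\frac{2(t_m-t_l)}l\Big)\ge1+\frac1{l^2}.$$
Consequently,
$$\langle c_{l+1}-c_l,z\rangle\ge l^{-2}\langle c_l,z\rangle>0\quad(z\in\Sigma_m,\ m\ge l),\qquad\langle y,z\rangle\ge1\quad(y,z\in\Sigma_l).\tag{18}$$
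In the second summand, with standard basis $\mathbf 1_{(j,l)}$, put
$$e_l=\sum_{j\ne l}2^{-j}\mathbf 1_{(j,l)},\qquad e_l'=\sum_{j\ne l}\operatorname{sgn}(l-j)\,2^{-j}\mathbf 1_{(l,j)}.$$
Each of these two systems is orthogonal, all squared norms are at most $\frac13$, and $\langle e_l',e_m\rangle=\operatorname{sgn}(l-m)2^{-l-m}$.

Let $M_l$ be positive integers, to be chosen below, and put $\theta_l=((1+2l^2)M_l)^{-1/2}$. Then $\theta_l^2\le\frac13$. Divide $\Sigma_l$ into $M_l$ equal parts. Replace each part $[y,y']$ by three edges, of types 1, 2 and 3 in this order:
$$y\ \longrightarrow\ y+\theta_le_l\ \longrightarrow\ (1-\theta_l^2)y'+\theta_le_l'\ \longrightarrow\ y'.$$
Let $\{p_k\}$ list the resulting vertices, starting from $p_1=c_1$. Let $K_i$ be the closed convex cone generated by the endpoints of all edges of type $i$.

Only the second part of (17) needs proof. The three increments are
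$$\theta_le_l,\qquad\theta_l^2v+\theta_l(e_l'-e_l),\qquad\theta_l^2y'-\theta_le_l',$$
where $v=(1+2l^2)(c_{l+1}-c_l)-y'$. We test each against the generators of its cone. Below, $z\in\Sigma_m$.

*Type 1.* The generators have the form $z$ or $z+\theta_me_m$. Their inner products with $e_l$ are nonnegative.

*Type 3.* The generators have the form $z$ or $(1-\theta_m^2)z+\theta_me_m'$. A negative term occurs only for the second form with $m=l$. In that case the inner product is at least $\theta_l^2(\frac23-\frac13)$, by (18).

*Type 2.* The generators have the form $tz+\theta_me$, with $t\in[\frac23,1]$ and $e\in\{e_m,e_m'\}$. The inner product, divided by $\theta_l$, is
$$\theta_lt\langle v,z\rangle+\theta_m\langle e_l'-e_l,e\rangle.\tag{19}$$
Here $\langle e_l'-e_l,e\rangle$ equals $\operatorname{sgn}(l-m)2^{-l-m}$ if $m\ne l$, and is at least $-\frac13$ if $m=l$. Moreover, $v=t'(c_{l+1}-c_l)-c_l$ with $t'\ge2l^2$. So (18) gives $\langle v,z\rangle\ge\langle c_l,z\rangle$ for $m\ge l$. It follows that (19) is positive for $m=l$, and that it is nonnegative for $m\ne l$ provided that
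$$\theta_m\le\tfrac23\theta_l\min_{z\in\Sigma_m}\langle c_l,z\rangle\quad(m>l),\qquad\theta_l\|v\|\sup_j\|c_j\|\le2^{-l-m}\theta_m\quad(m<l).$$
The norm of $v$ has a bound that does not depend on $M_l$. So these requirements place finitely many positive upper bounds on each $\theta_l$, in terms of $\theta_1,\dots,\theta_{l-1}$. We meet them by choosing $M_1,M_2,\dots$ successively large enough. □

**Theorem 3.3.** *Let $\alpha_n=(n+1)^{-s}$ with $0<s\le1$, and let $\Delta_n$ be positive integers with $\Delta_n/n^{s/2}\to\infty$. There are data satisfying* (C1)–(C4) *in a separable Hilbert space, with $N=4$, $\mathcal W_i=I$, continuous $S_i$ and constant $f$, for which the following holds. Some run of Algorithm 3.1 satisfies* (i)–(iii), *has waiting times at most $\Delta_n$, and is bounded, but does not converge weakly.*

*Proof.* Take the objects of Lemma 3.5, and put
$$K_4=\{0\},\quad\mathcal H=E\oplus L^2(\mathbf R),\quad R=\sup_k\|p_k\|,\quad W=(R+1)^2+1,\quad f\equiv b:=(2W+2)p_1.$$
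Let $C=\mathcal H_i=\mathcal H$, $A=0$, $\Psi_j=0$, $\varphi_j=0$ and $\overline S=I$. The operations with indices $0,5,6$ are then identities, and we keep them always active. Take $\tau=-1$, $\eta=0$, $\varepsilon_n=0$, $\beta_n=\frac12$, $\gamma_n=\delta_n=\frac14$ and $\epsilon=\sigma=\bar\sigma=1$. If $i_n$ is the only active index among $1,\dots,4$, the iteration reads
$$2(x_{n+1}-x_n)=\alpha_n(b-x_n)+(1-\alpha_n)d_n,\tag{20}$$
where $d_n=S_{i_n}x_n-x_n$. We first construct $x_n$ and $i_n$ for large $n$, and then define the $S_i$.

*Step 1: periods.* The sequence
$$Q(n)=\Big\lfloor\alpha_n^{-1/2}\min\Big\{\alpha_n^{-1/4},\ \tfrac14\inf_{j\ge n}\Delta_j\alpha_j^{1/2}\Big\}\Big\rfloor$$
is nondecreasing. It satisfies $4Q(n)\le\Delta_n$, $Q(n)\sqrt{\alpha_n}\to\infty$, $Q(n)\alpha_n\to0$ and $Q(n)=o(n)$. Take $t_0=t_1$ large, and define $Q_k=Q(t_{k-1})$ and $t_{k+1}=t_k+2Q_k$. Call $[t_k,t_{k+1})$ the $k$th period, and put $\bar\alpha_k=\alpha_{t_k}$.

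Since $t_{k+1}/t_k\to1$, we have $\alpha_n\sim\bar\alpha_k$ on this period and its two neighbours. Therefore
$$Q_k\sqrt{\bar\alpha_k}\to\infty,\qquad Q_k\bar\alpha_k\to0.$$
If $n$ lies in period $k$, then $t_{k+2}-n\le4Q(t_k)\le\Delta_n$. Hence the waiting times are at most $\Delta_n$ as soon as every late period uses all four indices.

*Step 2: a closed polygon.* Choose integers $T_k\to\infty$ with $T_k=o(Q_k\sqrt{\bar\alpha_k})$ and $p_{T_k}\rightharpoonup0$. Discard finitely many periods so that $4\le T_k<Q_k$.

In the first $Q_k$ iterations of period $k$, put $\hat p_n=p_1$ and $i_n=1$. In the other $Q_k$ iterations, let $\hat p_n$ run through the polygon
$$p_1,\ p_2,\ \dots,\ p_{T_k},\ 0,\ p_1,$$
traversing each edge in at least $\lfloor Q_k/(T_k+1)\rfloor$ equal steps. On $[p_j,p_{j+1}]$, let $i_n\in\{1,2,3\}$ be congruent to $j$ modulo $3$. On $[p_{T_k},0]$, let $i_n=4$. On $[0,p_1]$, let $i_n=1$. All four indices occur in each period, and
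$$\hat p_{n+1}-\hat p_n\in K_{i_n}^*,\qquad\langle p_1,\hat p_n\rangle\ge0,\qquad\|\hat p_{n+1}-\hat p_n\|=O(T_k/Q_k)=o(\sqrt{\alpha_n}).$$
Moreover, every weak cluster point of $\hat p_n$ along $\{n:i_n=i\}$ lies in $K_i$. For $i\le3$ this follows from (17), and for $i=4$ it follows from $p_{T_k}\rightharpoonup0$.

*Step 3: the iterates.* We absorb the viscosity term into a correction $q_n\in E$ that starts at zero. When $i_n\le3$, put
$$q_{n+1}=q_n+\tfrac{\alpha_n}2(b-\hat p_n-q_n).$$
Along each edge with $i_n=4$, return $q_n$ to zero in equal steps. In period $k$ we then have $\|q_n\|=O(Q_k\bar\alpha_k)\to0$ and $\|q_{n+1}-q_n\|=O(T_k\bar\alpha_k)=o(\sqrt{\alpha_n})$.

Next we prescribe the squared norms $W_n$. Put $W_{t_k}=W$. Let $W_{n+1}-W_n$ equal $(W+1)\alpha_{n+Q_k}$ in the first half of period $k$, and $-(W+1)\alpha_n$ in the second half. The increments over a period sum to zero, so this is consistent, and $W\le W_n=W+o(1)$. For large $n$ define
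$$x_n=(\hat p_n+q_n)\oplus\varrho_n\psi(\alpha_1+\dots+\alpha_n),\qquad\varrho_n=\big(W_n-\|\hat p_n+q_n\|^2\big)^{1/2}\ge1.$$
Then $\|x_n\|^2=W_n$. Since $|\varrho_{n+1}-\varrho_n|\le|\varrho_{n+1}^2-\varrho_n^2|$, the estimates above and (5) give $\|x_{n+1}-x_n\|=o(\sqrt{\alpha_n})$. Also $x_n-\hat p_n\rightharpoonup0$.

Define $d_n$ by (20). Then $\|d_n\|^2=o(\alpha_n)$. If $i_n\le3$, the $E$-component of $(1-\alpha_n)d_n$ is $2(\hat p_{n+1}-\hat p_n)$. Furthermore,
$$(1-\alpha_n)\langle d_n,x_n\rangle=W_{n+1}-W_n-\|x_{n+1}-x_n\|^2-\alpha_n\big(\langle b,x_n\rangle-W_n\big).$$
In the first half of a period, $\langle b,x_n\rangle=2W+2+o(1)$ and $W_{n+1}-W_n\le(W+1)\alpha_n$. In the second half, $\langle b,x_n\rangle\ge-o(1)$ and $W_{n+1}-W_n=-(W+1)\alpha_n$. In both cases the right-hand side is at most $(-1+o(1))\alpha_n$. Hence there is $n_0$ such that, with dual cones taken in $\mathcal H$,
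$$d_n\in K_{i_n}^*,\qquad\langle d_n,x_n+d_n\rangle<0,\qquad\forall n\ge n_0.\tag{21}$$

*Step 4: the mappings.* The second components of the $x_n$ are pairwise nonproportional, weakly null and of norm at least $1$. So the $x_n$ are distinct and have no norm-convergent subsequence. For $n\ge n_0$, choose pairwise disjoint closed balls $B_n$ centred at $x_n$, with radii at most $\frac12$ and tending to zero, such that $\langle d_n,x+d_n\rangle<0$ on $B_n$. This family is locally finite.

Let $\chi_n:\mathcal H\to[0,1]$ be continuous, equal to $1$ at $x_n$ and zero outside $B_n$. Define
$$S_ix=\begin{cases}\chi_n(x)(x+d_n)+(1-\chi_n(x))P_{K_i}x,&x\in B_n\text{ and }i_n=i,\\P_{K_i}x,&\text{otherwise.}\end{cases}$$
Each $S_i$ is continuous.

For fixed $x$, the set $\{d\in K_i^*:\langle d,x\rangle+\|d\|^2\le0\}$ is convex and contains $P_{K_i}x-x$. By (21) and the choice of $B_n$, it also contains $S_ix-x$. Thus
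$$\langle x-S_ix,x-y\rangle\ge\|x-S_ix\|^2,\quad\forall y\in K_i.$$
On a ball $B_n$ with $i_n=i$, we have $\mathrm{dist}(x,K_i)\ge\frac12$, and so $\langle x-S_ix,x\rangle\ge\min\{\|d_n\|^2,\frac14\}>0$. Hence $\|x-S_ix\|$ is bounded away from zero on each such ball. It follows that $\mathrm{Fix}(S_i)=K_i$ and that $S_i$ is $(-1)$-demimetric.

To check demiclosedness, let $y_k\rightharpoonup y$ and $y_k-S_iy_k\to0$. If infinitely many $y_k$ lie outside the balls with $i_n=i$, their distances to $K_i$ tend to zero, and $y\in K_i$. Otherwise the $y_k$ eventually lie in such balls, and each ball contains only finitely many of them. Then $y$ is a weak cluster point of $\hat p_n$ along $\{n:i_n=i\}$, and $y\in K_i$ by Step 2.

So (C1)–(C4) hold, with $\varXi=\{0\}$. Keep the indices $1,\dots,4$ inactive before $n_0$. Each of these early iterations is an affine bijection, so $x_1$ can be chosen to lead to the prescribed $x_{n_0}$. From then on the algorithm reproduces our sequence. It is bounded and has the two weak cluster points $p_1$ and $0$. □

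## 4. Conclusion

Under (C1)–(C4) and (i)–(iii), the algorithm of [10] converges strongly without any assumption on its iterates, and its operators may be skipped for unboundedly long periods. For nested schedules and in finite dimensions, convergence on all problems is equivalent to the existence of rounds whose weights tend to zero. For arbitrary schedules and $\alpha_n=(n+1)^{-s}$, $0<s\le1$, waiting times $O(n^{s/2})$ suffice, and this order is exact once four demimetric constraints in an infinite-dimensional space are allowed. We have not determined the exact order for non-nested schedules with fewer demimetric constraints or with nonexpansive mappings only, and we claim no rate of convergence.
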